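# SHARP SECOND-ORDER MINIMAX ESTIMATION OF NONSTANDARD MIXTURES ON AN INTERVAL WHEN THE MASS POINTS ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When the mass points of a nonstandard mixture are known and its continuous part is smooth, smoothing lowers the mean integrated square error of the empirical distribution function by an amount of order $n^{-4/3}$. We determine what can be guaranteed when the mass points are unknown and their number is unrestricted. Consider mixtures on $[0,1]$ whose discrete part has weight $\alpha\in(0,1)$ and whose continuous part has a positive continuous density $f$. The largest reduction that holds for every discrete part is asymptotic to $\kappa\,\Gamma(\alpha,f)(\log n)^3/n^2$, where $\Gamma$ is explicit and $\kappa>0$ is universal. One estimator attains this without knowing $\alpha$ or $f$. For densities with Lipschitz logarithm we also obtain the sharp asymptotics when $\alpha$ decreases with $n$, provided $\alpha\ge n^{-1/3+\nu}$ for some $\nu>0$. We have no closed form for $\kappa$. We characterize it through a sequence of eigenvalues, and prove that it is the constant in a one-sided small deviation problem for the Brownian sheet.

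*Keywords:* Adaptive estimation; Brownian sheet; Deficiency; Empirical distribution function; Least favorable prior; Shrinkage

## 1. INTRODUCTION

Exposure measurements and audit errors often follow a distribution that is partly discrete and partly continuous. Many examples are given by Panel on Nonstandard Mixtures of Distributions (1989). Some mass points, such as zero exposure, can be named in advance. Others come from rounding, standard doses or repeated charges. These may be numerous, and too light to show up as ties in a sample.

Polansky (2005) estimates the distribution function of such a mixture, allowing a countable set of mass points but assuming that this set is known. Observations in the set are left alone and the rest are smoothed with a kernel. The mean integrated square error then falls below that of the empirical distribution function by a term of order $n^{-4/3}$, whatever the discrete part may be. This is worth about $n^{2/3}$ extra observations. We ask how much of this guarantee survives when the mass points are not given.

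Improvements of this kind are well understood for smooth distributions. See Read (1972), Azzalini (1981), Reiss (1981) and Falk (1983). The closest result to ours is that of Golubev and Levit (1996), who find the sharp second-order minimax risk over smoothness classes. Those classes exclude mass points. At the other extreme, Cohen and Kuo (1985) show that the empirical distribution function is admissible over the class of all distributions. Saha and Ramdas (2025) handle unknown mass points in density estimation by treating untied observations as continuous. Their rates of convergence require a lower bound on the masses.

In this paper we solve the second-order minimax problem for mixtures on an interval, with a positive continuous density and an arbitrary discrete part. The guaranteed saving is of order $(\log n)^3$ observations, and we find its sharp asymptotics. The smoothness of the density plays no role when the discrete weight is fixed. In fact, knowing the density exactly does not change the answer.

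Several of our tools are classical. The link between second-order minimax risk and a principal eigenvalue is due to Levit (1980) and Bickel (1981), and is related to Brown (1971). Our risk calculation follows the idea of Stein (1981), and our bound for arbitrary estimators is of the van Trees type (Gill and Levit, 1995). The additional idea is to use the *minima* of the log density over nested intervals as coordinates, both in the estimator and in the prior. The exponent 3 also appears in the theorem of Talagrand (1994) on small balls for the Brownian sheet, and we prove an exact connection with a one-sided form of that problem.

Section 2 presents the estimator and the theorems. Section 3 works out two examples, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2. ESTIMATORS

Let $X_1,\dots,X_n$ be independent observations from
$$F=\alpha F_1+(1-\alpha)F_2$$
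on $[0,1]$, where $F_1$ is discrete and $F_2$ has density $f$. Let $\hat F$ be the empirical distribution function. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. The *gain* of an estimator $\tilde F$ is
$$G_n(\tilde F,F)=n^2\{E\|\hat F-F\|^2-E\|\tilde F-F\|^2\}.$$
When $G_n=o(n)$, the empirical distribution function needs about $G_n/\int F(1-F)$ extra observations to match $\tilde F$. For a set $\mathcal D$ of densities, the best guaranteed gain is
$$G_n^*(\alpha,\mathcal D)=\sup_{\tilde F}\ \inf_{f\in\mathcal D}\ \inf_{F_1\text{ discrete}}G_n(\tilde F,F).$$
The estimators in the supremum may depend on $\alpha$ and $\mathcal D$. We study two settings.

**(a)** The weight $\alpha\in(0,1)$ is fixed, and $\mathcal D=\{f\}$ for a density $f$ that is positive and continuous on $[0,1]$.

**(b)** The weight $\alpha=\alpha_n$ satisfies $n^{-1/3+\nu}\le\alpha\le1-\nu$, and $\mathcal D=\mathcal D_L$ is the set of densities whose logarithm is Lipschitz with constant $L$. Here $\nu>0$ and $L>0$ are fixed.

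The dependence on the model is through
$$\Gamma(\alpha,f)=\inf\Big\{\int_0^1B(x)^{-2}dx:\ B>0,\ (1-\alpha)\int_0^1f(x)e^{B(x)}dx\le1\Big\}. \tag{1}$$
The infimum is attained by the solution of $B^3e^B=t/f$, with the constant $t$ chosen to make the constraint an equality. Indeed, this function minimizes $B^{-2}+2fe^B/t$ pointwise. It takes the value $-\log(1-\alpha)$ somewhere, and on any set the oscillation of $\log B$ is at most that of $\log f$. Hence, in both settings, $B$ is of order $\alpha$ and $\Gamma$ is of order $\alpha^{-2}$, uniformly over $\mathcal D$.

To define the universal constant, for $z\in\mathbb R^N$ put
$$V(z)=N^{-1}\sum_{i=1}^Nz_i-\min_iz_i,\qquad \partial_i=\partial/\partial z_i,\qquad D_k=\partial_1+\dots+\partial_k .$$
The function $V$ is subadditive and positively homogeneous. It satisfies $\operatorname{osc}(z)/N\le V(z)\le\operatorname{osc}(z)$, where $\operatorname{osc}(z)=\max z_i-\min z_i$. Call a function *invariant* if it is unchanged when the same number is added to all coordinates. Such a function depends only on the differences $w_k=z_k-z_{k+1}$, and on it $D_k=\partial/\partial w_k$ for $0<k<N$, while $D_0=D_N=0$. Define
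$$\lambda_N=\inf_\psi\int_{\mathbb R^{N-1}}\Big\{\frac4N\sum_{k=1}^{N-1}(D_k\psi)^2+V\psi^2\Big\}dw, \tag{2}$$
where $\psi$ ranges over smooth compactly supported functions with $\int\psi^2=1$. Finally let
$$\tau=\inf_{N\ge2}\frac{\lambda_N}{\log N},\qquad \kappa=\frac{4\tau^3}{27}.$$

*Theorem 1.* The constant $\kappa$ is positive, and in either setting (a) or (b),
$$G_n^*(\alpha,\mathcal D)=\{\kappa+o(1)\}\,\log^3(n\alpha^3)\,\inf_{f\in\mathcal D}\Gamma(\alpha,f)\qquad\text{as }n\to\infty .$$

To motivate the estimator, suppose that $f$ is uniform. Mass points can raise a histogram but cannot lower it. Take the minimum of the log histogram on each interval of a partition, and average these minima. As the partition is refined this average rises, but by at most about $B=-\log(1-\alpha)$ in all. There are about $\log n$ scales, so at a typical scale neighboring minima differ by about $B/\log n$. Shrinking contrasts of that size gains about $(\log n/B)^2$ at each scale.

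The shrinkage is carried out by an *$(N,\lambda)$-rule*. By this we mean an invariant $C^2$ map $\varphi:\mathbb R^N\to\mathbb R^N$, bounded together with its first two derivatives, such that $\sum_k\varphi_k=0$ and
$$\frac1N\sum_{k=1}^N\big\{2(1-\theta_k)D_{k-1}\varphi_k+2\theta_kD_k\varphi_k-\varphi_k^2\big\}+V\ \ge\ \lambda \tag{3}$$
everywhere, for all $\theta\in[0,1]^N$. Lemma 1 in the Appendix constructs such rules. Given a rule with $\lambda>0$ and a number $a\in(0,1]$, the estimator is computed as follows, with $\ell=\log n$.

**Step 1.** Divide $[0,1]$ into $q=\lceil\ell/a\rceil$ equal *blocks*. Let $M$ be the largest integer with $qN^M\le na^2/\ell^5$. Split each block into $N$ equal children, and repeat until $M$ generations have been formed. All of these intervals, including the blocks, are called *cells*. The smallest are called *bins*. Let $n_A$ be the number of observations in the bin $A$.

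**Step 2.** With $p=\ell^2/a$, compute for each cell $J$ the smoothed minimum of the log counts,
$$z_J=-p^{-1}\log\sum_{A\subset J}n_A^{-p}.$$
For each block $Q$ compute
$$\hat B_Q=N^{-M}\sum_{A\subset Q}z_A-z_Q,\qquad \gamma_Q=\frac{3\hat B_Q}{2M\lambda}.$$

**Step 3.** For each cell $J\subset Q$ with children $J_1,\dots,J_N$, listed from left to right, let $\mathbf z_J=(z_{J_1},\dots,z_{J_N})$. Let $g_J$ equal $\gamma_Q^{-1}\varphi_k(\mathbf z_J/\gamma_Q)$ on $J_k$ and zero outside $J$. Put $g=\sum_Jg_J$. If $M<1$ or some bin is empty, put $g=0$ instead.

**Step 4.** Let $\tilde F$ be the $L^2$ projection of $\hat F-g/n$ on the set of distribution functions on $[0,1]$.

Taking $a=1/\ell$ and letting $N$ grow slowly gives an estimator that uses no information about the model.

*Theorem 2.* There is a single sequence of estimators $\tilde F$, each a distribution function, such that for every $\alpha\in(0,1)$ and every positive continuous density $f$ on $[0,1]$,
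$$\inf_{F_1}G_n(\tilde F,F)=\{\kappa\,\Gamma(\alpha,f)+o(1)\}\log^3n .$$
The infimum may be taken over the discrete distributions on $[0,1]$ or over all distributions on $[0,1]$.

The last result describes $\kappa$. Let $W$ be a standard Brownian sheet on $[0,1]^2$. Talagrand (1994) proved that $-\log P(\sup|W|\le\varepsilon)$ is of exact order $\varepsilon^{-2}\log^3(1/\varepsilon)$. For a one-sided version we obtain the limit.

*Theorem 3.* For all $N\ge2$ we have $\tau\log N\le\lambda_N\le\tau\log N+24$, and $0.00028<\kappa<0.24$. Moreover, as $\varepsilon\to0$,
$$-\log P\Big\{W(t,x)\ge\int_0^1W(t,u)\,du-\varepsilon\ \text{ for all }t,x\Big\}\sim\kappa\,\varepsilon^{-2}\log^3(1/\varepsilon). \tag{4}$$

## 3. EXAMPLES

### 3.1 A Uniform Continuous Part

If $f$ is uniform then the minimizer in Equation (1) is constant, and for fixed $\alpha$
$$G_n^*\sim\frac{\kappa\log^3n}{\log^2(1-\alpha)}.$$

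For comparison, suppose that the mass points are known. For each observation that is not at a mass point, replace its indicator in $\hat F$ by the linear interpolant on a grid of mesh $h$. If $f\in\mathcal D_L$, the mean of a summand changes by $O(h^2)$ and its integrated second moment falls by $(1-\alpha)h/6+O(h^2)$. The gain is therefore $(1-\alpha)nh/6+O(nh^2+n^2h^4)$ for every $F_1$. This is of order $n^{2/3}$ when $h$ is a small multiple of $n^{-1/3}$, as in Polansky (2005). Thus knowing the mass points guarantees a gain of order $n^{2/3}$, whereas knowing $f$ and $\alpha$ exactly guarantees only order $\log^3n$.

### 3.2 A Small Discrete Part

As $\alpha\to0$ the minimizer in Equation (1) satisfies $B\sim\alpha f^{-1/3}/\int f^{2/3}$, uniformly over $\mathcal D_L$. For $\alpha=n^{-s}$ with $0<s<1/3$, Theorem 1 gives
$$G_n^*(\alpha,\mathcal D_L)\sim\kappa(1-3s)^3\,n^{2s}\log^3n\ \inf_{f\in\mathcal D_L}\Big(\int_0^1 f^{2/3}\Big)^3 .$$
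The exponent approaches $2/3$ as $s$ approaches $1/3$. For every such $s$, unknown mass points of total weight only $n^{-s}$ already rule out a guaranteed gain of order $n^{2/3}$.

## 4. DISCUSSION

A positive continuous component allows a uniform improvement on the empirical distribution function, even when nothing is known about the discrete component. The improvement comes from the lower bound that the continuous part places under the distribution. For fixed $\alpha$, the best such improvement is attained without knowledge of the model.

The results are asymptotic and concern the worst case. The least favorable discrete parts have very many light mass points, so our upper bound on the gain does not apply to a model with only a few. We make no claim about the performance of the estimator at moderate sample sizes. Unbounded supports, densities that vanish, and weights of order $n^{-1/3}$ or smaller are not treated. Theorem 3 determines $\kappa$ to any accuracy in principle, but finding its numerical value remains open.

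## APPENDIX

Fix a density $\rho$ supported in $[-1,1]$ that is the square of a smooth function on $\mathbb R$ and has Fisher information at most 10. One exists because the density $\cos^2(\pi t/2)$ on $[-1,1]$ has information $\pi^2$.

### A.1 Construction of Rules

*Lemma 1.* For every $N\ge2$ there is an $(N,\lambda_N-24)$-rule. There is also a $(5,1/5)$-rule.

*Proof.* For $K>\lambda_N$, let $\lambda^K$ be the infimum in Equation (2) with $V\wedge K$ in place of $V$. This potential is Lipschitz and equals $K$ outside a compact set, and $\lambda^K<K$. Hence $\lambda^K$ is an eigenvalue with a positive $C^2$ eigenfunction $\psi$ (Reed and Simon, 1978, Chapter XIII):
$$-\frac4N\sum_kD_k^2\psi+(V\wedge K)\psi=\lambda^K\psi .$$
The normalized eigenfunctions are bounded in $H^1$ and satisfy $\int_{V>r}\psi^2\le\lambda_N/r$ for $r\le K$. Rellich's theorem and lower semicontinuity therefore give $\lambda^K\to\lambda_N$ as $K\to\infty$. Fix $K$ with $\lambda^K\ge\lambda_N-1$.

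Let $u_k=-2D_k\psi/\psi$ for $1\le k\le N$. Since the potential is bounded, Harnack's inequality and the interior gradient estimate on unit balls (Gilbarg and Trudinger, 1983, Theorems 8.20 and 3.9) show that $u$ is bounded. Also $2D_ku_k-u_k^2=-4D_k^2\psi/\psi$, so
$$N^{-1}\sum_k(2D_ku_k-u_k^2)+V\ge\lambda_N-1 .$$
Put $\bar u=N^{-1}\sum u_k$ and $v_k=u_k-\bar u$. The operator $N^{-1}\sum_kD_k$ is the derivative $\partial_{\mathbf r}$ along the vector $\mathbf r$ with entries $(N-i+1)/N$. The last inequality becomes
$$N^{-1}\sum_k(2D_kv_k-v_k^2)+(2\partial_{\mathbf r}\bar u-\bar u^2)+V\ge\lambda_N-1 . \tag{5}$$

Let $U_0,\dots,U_N$ be independent with density $\rho$. Set $Z=z+U_0\mathbf r+(U_1,\dots,U_N)$ and $\varphi_k(z)=Ev_k(Z)$. Then $\varphi$ is invariant, its coordinates sum to zero, and it is bounded with bounded derivatives of all orders. We have $V(Z)\le V(z)+3$. With $\sigma=-\rho'/\rho$, integration by parts gives
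$$E(2\partial_{\mathbf r}\bar u-\bar u^2)(Z)=E\{2\bar u(Z)\sigma(U_0)-\bar u(Z)^2\}\le10 .$$
Averaging Equation (5) at $Z$ thus yields
$$N^{-1}\sum_k\{2D_k\varphi_k(z)-Ev_k(Z)^2\}+V(z)\ge\lambda_N-14 .$$
Similarly $\partial_k\varphi_k=E[\{v_k(Z)-\varphi_k\}\sigma(U_k)]$, so that $2|\partial_k\varphi_k|\le10+Ev_k(Z)^2-\varphi_k^2$. Since $(1-\theta_k)D_{k-1}+\theta_kD_k=D_k-(1-\theta_k)\partial_k$, Equation (3) follows with $\lambda=\lambda_N-24$.

For the second claim put $t=z_2-z_4$ and $\varphi=\frac12\sin t\cdot(-\frac12,0,1,0,-\frac12)$. The left side of Equation (3) is at least $(\cos t-\frac38\sin^2t+|t|)/5$. The numerator is at least $1+|t|-7t^2/8\ge1$ when $|t|\le1$, and at least $1+\cos1-3/8>1$ otherwise. ∎

### A.2 The Gain of the Estimator

Let $\xi_l(x)=1\{X_l\le x\}-F(x)$. A superscript $(l)$ marks a quantity computed without $X_l$, keeping $q$, $M$ and $p$ unchanged. Independence gives $E\langle\xi_l,g^{(l)}\rangle=0$. Projection on a closed convex set containing $F$ cannot increase the loss. Therefore
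$$G_n(\tilde F,F)\ge E\Delta,\qquad \Delta=2\sum_{l=1}^n\langle\xi_l,g-g^{(l)}\rangle-\|g\|^2 . \tag{6}$$

*Lemma 2.* There is a constant $C_\varphi$, depending only on the rule, with the following properties. For every sample $|g|\le C_\varphi Mp$. If $p\ge M\ge C_\varphi$ and all $n_A\ge p^2$, then
$$\Delta\ge\frac4{27}(M\lambda)^3\Big(1-\frac{C_\varphi}M\Big)\sum_Q|Q|\hat B_Q^{-2}.$$

*Proof.* Implied constants in this proof depend only on the rule. Jensen's inequality gives $\hat B_Q\ge(M\log N)/p$. Thus $1/\gamma_Q=O(p)$, which proves the first claim.

For the second, deleting an observation changes $g$ only on its own block. We fix a block $Q$ and drop the subscript from $\gamma$ and $\hat B$. Sums over $J$ below run over the cells in $Q$ that are not bins. Since $z_J\le\min_kz_{J_k}$, telescoping gives
$$\sum_J|J|=M|Q|,\qquad \sum_J|J|\,V(\mathbf z_J)\le|Q|\hat B . \tag{7}$$

Let $I$ be any cell, suppose $X_l\in A\subset I$, and put $\omega_A=n_A^{-p}/\sum_{A'\subset I}n_{A'}^{-p}$. Then
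$$d_{l,I}:=z_I-z_I^{(l)}=p^{-1}\log\big[1+\omega_A\{(1-1/n_A)^{-p}-1\}\big]=\frac{\omega_A}{n_A}\{1+O(1/p)\}.$$
It follows that
$$0\le d_{l,I}=O(p^{-2}),\qquad \sum_{l:X_l\in I}d_{l,I}=1+O(1/p). \tag{8}$$

We pass from $g$ to $g^{(l)}$ by first changing the $z$'s and then changing $\gamma$. If $X_l\in J_i$, the first change contributes $\gamma^{-2}d_{l,J_i}\{\partial_i\varphi_k+O(1/p)\}$ to $g_J-g_J^{(l)}$ on $J_k$. Here and below $\varphi$ and its derivatives are evaluated at $\mathbf z_J/\gamma$.

The function $1\{X_l\le x\}$ is one on $J_k$ for $k>i$, zero on $J_k$ for $k<i$, and one on some fraction of $J_i$. Let $\theta_i$ be the average of these fractions over $X_l\in J_i$, with weights $d_{l,J_i}$. In the sum over $l$, the leading terms involving $F$ cancel, by Equation (8) and $\sum_i\partial_i\varphi_k=0$. So the first change in $g_J$ contributes
$$\frac{|J|}{\gamma^2}\Big[\frac1N\sum_k\{D_{k-1}\varphi_k+\theta_k\partial_k\varphi_k\}+O(1/p)\Big]$$
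to $\sum_l\langle\xi_l,g-g^{(l)}\rangle$.

Each $g_J$ has integral zero and is constant on the children of $J$. The $g_J$ are therefore orthogonal, and $\|g_J\|^2=|J|\gamma^{-2}N^{-1}\sum_k\varphi_k^2$. By Equations (3) and (7), the terms considered so far contribute to $\Delta$ at least
$$|Q|\gamma^{-2}\{M\lambda-\hat B/\gamma-O(M/p)\}=|Q|\gamma^{-2}\{M\lambda/3-O(1)\}.$$

It remains to change $\gamma$. By Equation (8), $\sum_l|\hat B-\hat B^{(l)}|=O(1)$, with each term $O(p^{-2})$. Hence $\sum_l|\gamma-\gamma^{(l)}|=O(1/M)$, and $\gamma^{(l)}/\gamma\in[1/2,2]$ if $C_\varphi$ is large enough. By invariance, the derivative of $t^{-1}\varphi_k(\mathbf z/t)$ in $t$ is $O[t^{-2}\{1+V(\mathbf z)/t\}]$. Applying Equation (7) to the reduced sample, the derivative of $g$ with respect to this parameter has $L^1(Q)$ norm $O(|Q|M\gamma^{-2})$ between $\gamma$ and $\gamma^{(l)}$. As $|\xi_l|\le1$, the second change contributes $O(|Q|\gamma^{-2})$ in all. Substituting $\gamma=3\hat B/(2M\lambda)$ and summing over blocks completes the proof. ∎

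*Lemma 3.* Fix an $(N,\lambda)$-rule with $\lambda>0$. Take $a=\alpha$ in either setting, or $a=1/\ell$ in setting (a). Uniformly over $f\in\mathcal D$ and over all distributions $F_1$ on $[0,1]$,
$$G_n(\tilde F,F)\ge\{1-o(1)\}\frac4{27}\Big(\frac\lambda{\log N}\Big)^3\Gamma(\alpha,f)\log^3(n\alpha^3).$$
The rule may vary with $n$, provided $C_\varphi=o(M)$, $\log N=o(\ell)$, and $\lambda/\log N$ stays bounded away from zero.

*Proof.* For large $n$ we have $a\le\alpha$ and $M\log N\le\ell$, and also $M\log N\sim\log(n\alpha^3)$. Every bin satisfies $nF(A)\ge c\ell^5/a^2=c\ell p^2$, where $c>0$ depends only on the setting. By Chernoff's bound, the event
$$\big|\log\{n_A/(nF(A))\}\big|\le a/\ell\quad\text{for all bins }A$$
fails with probability at most $2n\exp(-c'\ell^3)$. Since $|\Delta|$ is bounded by a power of $n$, its failure contributes $o(1)$ to Equation (6).

On this event Lemma 2 applies for large $n$. By concavity of the logarithm, and because $z_Q\ge\min_{A\subset Q}z_A-a/\ell$,
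$$\hat B_Q\le\beta_Q+\omega,\qquad \beta_Q=\log\frac{F(Q)}{(1-\alpha)F_2(Q)}\ge0,\qquad \omega=\frac{3a}\ell+\max_Q\operatorname{osc}_Q(\log f).$$
In both settings $\omega=o(\alpha)$.

Let $\beta$ be the step function with values $\beta_Q$, and put $b=-\log(1-\alpha)$. Then $\int fe^\beta=e^b$. With $s=b/(b+\omega)$, Jensen's inequality gives $\int fe^{s(\beta+\omega)}\le e^{s(b+\omega)}=e^b$. Thus $s(\beta+\omega)$ is feasible in Equation (1), and
$$\sum_Q|Q|\hat B_Q^{-2}\ge\int(\beta+\omega)^{-2}\ge s^2\,\Gamma(\alpha,f).$$
Since $s\to1$, the result follows. ∎

### A.3 A Bound for All Estimators

Truncation allows us to consider only estimators with values in $[0,1]$, for which $|G_n|\le n^2$.

We first show that the infimum of $G_n$ over discrete $F_1$ equals the infimum over all $F_1$. Given any $F_1$, replace it by the empirical distribution of $K$ independent draws from it, and call the resulting random mixture $F^K$. A sample of size $n$ from $F^K$ uses one of these draws twice with probability at most $n^2/K$. Replacing any repeats by fresh draws gives a sample from $F$. Since also $E\|F^K-F\|\to0$, we have $EG_n(\tilde F,F^K)\to G_n(\tilde F,F)$ as $K\to\infty$, which proves the claim.

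Now divide $[0,1]$ into $R$ equal bins $A_1,\dots,A_R$ and fix a positive density $f_0$. Regard $y\in\mathbb R^R$ as a step function, and let $F_y$ have density proportional to $f_0e^y$. Give the differences of $y$ a prior density $\Psi^2$, where $\Psi$ is Lipschitz with compact support. Put $S_k=2D_k\Psi/\Psi$. We claim that every estimator satisfies
$$EG_n(\tilde F,F_y)\le R^{-1}\sum_{k=1}^RES_k^2+n/R. \tag{9}$$

To see this let $h=n(\hat F-\tilde F)$, so that $G_n=\int E\{2n(\hat F-F_y)h-h^2\}$. For $x\in A_k$ write $n(\hat F-F_y)(x)=T_k-r(x)$, where $T_k=n(\hat F-F_y)(k/R)$. Given $y$, the variable $r(x)$ has mean zero and variance at most $nF_y(A_k)$. The variable $T_k$ is $D_k$ applied to the log likelihood, so integration by parts gives $E\{T_kh(x)\}=-E\{S_kh(x)\}$. The averaged integrand is therefore
$$E\{-2(S_k+r)h-h^2\}\le E(S_k+r)^2\le ES_k^2+nEF_y(A_k).$$
Integrating over $x$ gives Equation (9).

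We next construct the prior. Take $q$ blocks, each split for $M$ generations, so that $R=qN^M$. The values of $q$ and $M$ will be chosen afresh. From here on $z_J$ denotes the minimum of $y$ on the cell $J$.

The map from $N$ numbers to their minimum and their consecutive differences is a piecewise linear homeomorphism that preserves volume. Apply it from the bins upward. The differences of $y$ are then replaced, preserving volume, by the differences within each $\mathbf z_J$ and the differences between consecutive $z_Q$.

Make these groups of coordinates independent, as follows. Fix a function $\psi$ as in Equation (2), and put
$$I=\frac4N\sum_k\int(D_k\psi)^2,\qquad \mu=\int V\psi^2 .$$
Let the $\zeta^J\in\mathbb R^N$ be independent vectors with minimum zero whose differences have density $\psi^2$. For $J\subset Q$ set $z_{J_i}-z_J=\gamma_Q\zeta^J_i$, where the $\gamma_Q$ are now positive constants. Let the differences between consecutive $z_Q$ be $\delta/q$ times independent variables with density $\rho$, and take $z_Q=0$ on the first block. The resulting $\Psi$ is Lipschitz with compact support. On $Q$ we have
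$$y(x)=z_Q+Y(x),\qquad Y(x)=\gamma_Q\sum_{J\ni x}\zeta^J_{i(J,x)}\ge0, \tag{10}$$
where the sum has $M$ terms and $i(J,x)$ is the index of the child of $J$ containing $x$.

*Lemma 4.* For this prior,
$$R^{-1}\sum_kES_k^2\le MI\sum_Q|Q|\gamma_Q^{-2}+10q^2/\delta^2 .$$
The last term is absent when $q=1$.

*Proof.* We may ignore the null set on which $y$ has ties. When $y_1,\dots,y_k$ are raised at unit rate, $z_J$ rises at unit rate if the minimizing bin of $J$ has index at most $k$. Otherwise it is constant. Thus the differences within $\mathbf z_J$ change only if $A_k\subset J$.

Suppose $A_k\subset J_i$. Let $\chi=1$ if the minimizing bin of $J_i$ has index at most $k$, and $\chi=0$ otherwise. Then $J$ contributes $\gamma_Q^{-1}\sigma_{i-1+\chi}(\zeta^J)$ to $S_k$, where $\sigma_j=2D_j\psi/\psi$ and $\sigma_0=\sigma_N=0$. The variable $\chi$ depends only on the vectors attached to cells within $J_i$, and each $\sigma_j(\zeta^J)$ has mean zero. Taken from the bins upward, the contributions are therefore martingale differences. The differences between blocks add one last martingale difference, with second moment at most $10q^2/\delta^2$.

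Let $\theta$ be the average of $P(\chi=1)$ over the bins $A_k\subset J_i$. It does not depend on $i$, because the subtrees are identically distributed. The second moment of the contribution of $J$, averaged over $A_k\subset J$, is then
$$\gamma_Q^{-2}N^{-1}\sum_{i=1}^N\{\theta E\sigma_i^2+(1-\theta)E\sigma_{i-1}^2\}=\gamma_Q^{-2}I .$$
Summing with weights $|J|$ gives the result. ∎

*Lemma 5.* In either setting, for every fixed $N\ge2$,
$$G_n^*(\alpha,\mathcal D)\le\Big\{\frac4{27}\Big(\frac{\lambda_N}{\log N}\Big)^3+o(1)\Big\}\log^3(n\alpha^3)\inf_{f\in\mathcal D}\Gamma(\alpha,f).$$

*Proof.* Fix $\psi$ and $\eta\in(0,1)$. Choose $f\in\mathcal D$ attaining the infimum up to a factor $1+1/n$, and let $B$ be its minimizer in Equation (1). Put $q=\lceil\ell^{6/5}/\alpha\rceil$ and $\delta=\ell^{-1/5}$. Let $M$ be the least integer with $qN^M\ge n\alpha^2$, so that $M\log N\sim\log(n\alpha^3)$. Writing $B_Q$ and $f_Q$ for the minima of $B$ and $f$ on $Q$, set
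$$\gamma_Q=(1-\eta)B_Q/(M\mu).$$

In setting (a), let $f_0=f$ and $s(x)=0$. In setting (b), let $f_0$ be the density proportional to $f^{1-\delta/L}$. Let $s$ interpolate linearly the values $z_Q$ at the left ends of the blocks, and be constant on the last block. Then $s$ is Lipschitz with constant $\delta$.

In both settings, for large $n$, the density $f_1$ proportional to $f_0e^s$ belongs to $\mathcal D$ and satisfies $f_1\le e^{2\delta}f$. Also $|z_Q-s|\le\omega$ on each $Q$, where $\omega=\delta$ in setting (a) and $\omega=\delta/q$ in setting (b). Thus $\omega=o(\alpha)$. By Equation (10), the density of $F_y$ is at least
$$f_1e^{-2\omega}\Big/\int f_1e^Y. \tag{11}$$

We now bound the denominator. Independence along the cells containing $x$ gives
$$|Q|^{-1}E\int_Qe^Y=\Big(N^{-1}\sum_iEe^{\gamma_Q\zeta_i}\Big)^M\le\exp[\{1-\eta+o(1)\}B_Q].$$
Put $T=\sum_Qf_Q\int_Q(e^Y-1)$. By convexity of the exponential,
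$$ET\le\{1-\eta+o(1)\}\int f(e^B-1)=\{1-\eta+o(1)\}\frac\alpha{1-\alpha}.$$
Since $0\le Y=O(\alpha)$, the $q$ independent terms of $T$ are nonnegative and $O(\alpha/q)$. By Hoeffding's inequality, $T\le(1-\eta/2)\alpha/(1-\alpha)$ except with probability at most $e^{-cq}=o(n^{-2})$.

On this event, for large $n$,
$$\int f_1e^Y\le1+\{1+o(1)\}T\le\frac{1-\eta\alpha/3}{1-\alpha}.$$
Equation (11) then shows that the density of $F_y$ is at least $(1-\alpha)f_1$. So $F_y$ is a mixture of the required form, with continuous density $f_1\in\mathcal D$ and some distribution $F_1$, which we have seen need not be discrete.

It follows that the worst-case gain of any estimator is at most $EG_n(\tilde F,F_y)+o(1)$. Equation (9) and Lemma 4 give
$$G_n^*\le\frac{M^3I\mu^2}{(1-\eta)^2}\sum_Q|Q|B_Q^{-2}+O(\ell^{14/5}/\alpha^2).$$
The sum is $\{1+o(1)\}\Gamma(\alpha,f)$ and the remainder is $o(\ell^3\Gamma)$. The inequality of arithmetic and geometric means gives
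$$I\mu^2\le\tfrac4{27}(I+\mu)^3. \tag{12}$$
Finally, $\eta$ is arbitrary and $I+\mu$ can be made arbitrarily close to $\lambda_N$. ∎

### A.4 Proofs of Theorems 1 and 2

Apply Lemmas 3 and 5 with $\alpha=1/2$ and $f$ uniform. They show that every $(N,\lambda)$-rule with $\lambda>0$ satisfies $\lambda/\log N\le\lambda_{N'}/\log N'$ for all $N'\ge2$. Thus $\lambda\le\tau\log N$, and this is trivially true when $\lambda\le0$. Lemma 1 now yields
$$\tau\ge\frac1{5\log5},\qquad \tau\log N\le\lambda_N\le\tau\log N+24. \tag{13}$$
In particular $(\lambda_N-24)/\log N$ and $\lambda_N/\log N$ both tend to $\tau>0$. Letting $N\to\infty$ in Lemmas 3 and 5 proves Theorem 1.

For Theorem 2, take $a=1/\ell$ and use the $(N,\lambda_N-24)$-rules of Lemma 1. Let $N=N_n\to\infty$ so slowly that $C_\varphi=o(M)$ and $\log N=o(\ell)$, and use $\hat F$ for the finitely many $n$ with $\lambda_N\le24$. This choice does not involve $\alpha$ or $f$. Lemma 3 gives the lower bound on the gain, and Theorem 1 gives the matching upper bound. ∎

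### A.5 Proof of Theorem 3

Equation (13) gives the bounds on $\lambda_N$ and shows that $\kappa>0.00028$. For $N=2$, a centered normal density $\psi^2$ has $I\mu^2=1/(4\pi)$, and a suitable variance gives equality in Equation (12). Approximating it by compactly supported functions yields $\kappa\le1/(4\pi\log^32)<0.24$.

Write $P_\varepsilon$ for the probability in Equation (4). In the rest of the proof $\ell=\log(1/\varepsilon)$, and $\eta>0$ is small and fixed.

*Upper bound on $P_\varepsilon$.* Let $R=\lfloor\varepsilon^{-2}\rfloor$. For $u\in[0,1]$ and $1\le k\le R$, let $y_k^u(t)=W\{t,(k-1+u)/R\}$. For each $u$, the differences of $y^u$ are $R-1$ independent Brownian motions with variance $1/R$ per unit time. On the event in Equation (4) we have $\int_0^1V(y^u(t))\,du\le\varepsilon$ for all $t$. Markov's and Jensen's inequalities give, for $\beta>0$,
$$P_\varepsilon\le e^{\beta\varepsilon}E\exp\Big\{-\beta\int_0^1V(y^0(t))\,dt\Big\}.$$

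Let $\mathcal T_t$ be the Feynman–Kac semigroup generated by $(2R)^{-1}\sum_kD_k^2-\beta V$ on $L^2(\mathbb R^{R-1})$. Rescaling Equation (2) shows that its norm is $\exp(-t\beta^{2/3}\lambda_R/2)$. Let $p_\eta$ be the density of the differences at time $\eta$. Dropping the potential on $[0,\eta]$, we bound the expectation by
$$\|p_\eta\|\,\|\mathcal T_{1-2\eta}\|\,\|\mathcal T_\eta1\|.$$
Jensen's inequality in time gives $\|\mathcal T_\eta1\|\le\|e^{-\eta\beta V}\|$, and $V\ge R^{-2}\sum_k|w_k|$. So for $\beta\ge1$ the first and last factors are at most $\exp\{O(R\log R)\}$.

Taking $\beta=\{\lambda_R/(3\varepsilon)\}^3$, we obtain
$$-\log P_\varepsilon\ge\Big(\frac{1-2\eta}{18}-\frac1{27}\Big)\frac{\lambda_R^3}{\varepsilon^2}-O(\varepsilon^{-2}\ell).$$
Since $\lambda_R\sim2\tau\ell$ and $\eta$ is arbitrary, $-\log P_\varepsilon\ge\{\kappa-o(1)\}\varepsilon^{-2}\ell^3$.

*Lower bound on $P_\varepsilon$.* Fix $N$ and $\psi$. Use the prior of Section A.3 with $q=1$, with $M$ the least integer such that $R=N^M\ge\varepsilon^{-2}\ell^2$, and with $\gamma=\varepsilon/(M\mu)$. Under this prior $V(y)=\gamma\sum_J|J|V(\zeta^J)$ has mean $\varepsilon$ and variance $O(\gamma^2)=o(\varepsilon^2)$.

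If the smallest cell containing two adjacent bins lies $j$ generations above them, their values differ by $O(j\gamma)$. There are at most $RN^{1-j}$ such pairs. So the vector $w$ of differences satisfies $|w|^2<CR\gamma^2$ on the support of $\Psi$, for a constant $C$. Define the bounded open convex set
$$\mathcal K=\{w:\ V<(1+3\eta)\varepsilon,\ |w|^2<CR\gamma^2\}.$$

Multiply $\Psi$ by a piecewise linear function of $V$ that equals one for $V\le(1+\eta)\varepsilon$ and zero for $V\ge(1+2\eta)\varepsilon$. The product is supported in $\mathcal K$ and its norm tends to one. Using it as a trial function, with $|D_kV|\le1$ and Lemma 4, we find that the principal Dirichlet eigenvalue $\Lambda$ of $-\{2(R-1)\}^{-1}\sum_kD_k^2$ on $\mathcal K$ satisfies
$$\Lambda\le\{1+o(1)\}\frac{MI}{8\gamma^2}=\Big\{\frac{I\mu^2}{\log^3N}+o(1)\Big\}\varepsilon^{-2}\ell^3 .$$

Let $y_k(t)=W\{t,(k-1)/(R-1)\}$ for $1\le k\le R$, with differences $w(t)$. Let $w^*$ maximize the positive principal eigenfunction, and let $y^*$ have differences $w^*$. Then $w^*+w(t)$ stays in $\mathcal K$ for unit time with probability at least $e^{-\Lambda}$. Put $t_0=\eta^3$ and consider the following three independent events.

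1. For all $t\le t_0$, $\operatorname{osc}\{y(t)-ty^*/t_0\}\le2\eta\varepsilon$.
2. For all $t\in[t_0,1]$, $w^*+w(t)-w(t_0)\in\mathcal K$.
3. The sheet differs by at most $\eta\varepsilon$ from its linear interpolant in $x$ between the grid lines.

By the Cameron–Martin formula, symmetry and scaling, the first event has probability at least
$$\exp\{-R|w^*|^2/(2t_0)\}\,P(\sup|W|\le\varepsilon/\sqrt\eta).$$
Here $R|w^*|^2=O(\varepsilon^{-2}\ell^2)$. Lifshits and Tsirelson (1986) and Bass (1988) show that $-\log P(\sup|W|\le r)\le C_0r^{-2}\log^3(1/r)$ for small $r$, with $C_0$ an absolute constant. So the first event has probability at least $\exp[-\{C_0\eta+o(1)\}\varepsilon^{-2}\ell^3]$. The second has probability at least $e^{-\Lambda}$.

On each strip between grid lines, the residual in the third event is distributed as $(R-1)^{-1/2}$ times a fixed bounded Gaussian field. That event therefore fails with probability $O\{R\exp(-c\eta^2\ell^2)\}=o(1)$.

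On the first two events, subadditivity gives $V(y(t))\le(1+5\eta)\varepsilon$ for all $t$. The integral of the interpolant exceeds its minimum by at most $RV(y(t))/(R-1)$. For small $\varepsilon$, the three events together thus imply the event in Equation (4) with $(1+8\eta)\varepsilon$ in place of $\varepsilon$. Hence
$$-\log P_{(1+8\eta)\varepsilon}\le\Big\{\frac{I\mu^2}{\log^3N}+C_0\eta+o(1)\Big\}\varepsilon^{-2}\ell^3 .$$
Let $\eta\to0$, and optimize over $\psi$ and $N$ using Equation (12). This gives $-\log P_\varepsilon\le\{\kappa+o(1)\}\varepsilon^{-2}\ell^3$. ∎
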